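\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tu}{\mathcal{T}_u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Numerical Analysis of Recurrent HiPPO-LegS Networks:\\
Sharp Gain Thresholds at $1$ and $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HiPPO-LegS memory is governed by an ordinary differential equation (ODE) that is singular at $t=0$. When the signal written to the memory is prescribed, this ODE has exactly one solution and its usual discretizations converge. In a recurrent network, however, the written signal is a nonlinear function of the memory itself. We determine how the theory depends on the gain $\gamma$ of this feedback. The supremum of the Hausdorff dimension of the set of bounded solutions is $0$ below gain $1$, is $1$ between gains $1$ and $\sqrt2$, and is exactly $\gamma^2$ above $\sqrt2$. The discretizations converge for every network below gain $1$ and for an open dense set of networks below gain $\sqrt2$. Just above $\sqrt2$ there are open sets of networks in which divergence is generic, even for constant inputs. Below gain $1$ we also find the optimal convergence rate for inputs of bounded variation.
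\end{abstract}

\section{Introduction}

Many sequence models are derived from differential equations \cite{gu2020,s4,mamba,lmu}, in the hope that their output will depend on the underlying signal and not on the rate at which it is sampled. The HiPPO-LegS memory of Gu et al.\ \cite{gu2020} takes this idea furthest, since its recurrence contains no stepsize at all. It stores the first $N$ Legendre coefficients of the history of a scalar signal $u$ by solving
\[
c'(t)=-\frac1tAc(t)+\frac1tBu(t).
\]
Park, Suh, Hong and Ryu \cite{park} proved that this singular ODE has a unique solution, whose initial value cannot be chosen. They also proved that five standard discretizations converge for every Riemann integrable $u$, at rate $\mathcal O(1/n)$ in the number of samples when $u$ has bounded variation.

However, $u$ is not prescribed in the networks for which LegS was introduced. There, a recurrent cell reads the memory together with the input $f$, and a learned scalar feature of the result is written back \cite{gu2020}. The basic form of this loop is
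\[
u(t)=\varphi\big(c(t),f(t)\big).
\]
Robustness to the sampling rate is tested in \cite{gu2020} on the whole network, whereas the theorems of \cite{gu2020,park} concern the memory alone. The difference matters because of the singularity. In the time variable $\tau=\log t$, the loop has been running infinitely long by any time $t>0$, and a finer mesh lets the discrete network run for more of that time. How many solutions does the closed loop have? Does the output of the network converge as the sampling rate grows?

\paragraph{Contributions.}
We answer both questions in terms of the \emph{gain}, the Lipschitz constant of $\varphi$ in $c$. For $C^1$ networks of gain less than $\gamma$ and arbitrary memory size $N$, Theorems~\ref{thm:dim} and~\ref{thm:conv} give the following picture.
\begin{center}
\begin{tabular}{lcl}
\toprule
& $\sup\dim_H(\text{solution set})$ & discretizations\\
\midrule
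$0<\gamma\le1$ & $0$ & converge for every network\\
$1<\gamma\le\sqrt2$ & $1$ & converge for an open dense set of networks\\
$\gamma>\sqrt2$ & $\gamma^2$ & diverge generically in an open set ($N$ large)\\
\bottomrule
\end{tabular}
\end{center}
Thus uniqueness and generic convergence are lost at different gains. The hardest step is the lower bound $\gamma^2$, which holds for noninteger values as well and rests on a construction of chaotic networks with asymptotically minimal gain. Below gain $1$, Theorem~\ref{thm:rate} replaces the rate $1/n$ by $n^{-\beta}$ for an explicit $\beta<1$, and shows that no algorithm using the same samples does better.

\subsection{Related works}

\paragraph{Continuum limits of state space models.}
The closest work is \cite{park}, which treats $\varphi(c,x)=x$. Its proofs view each scheme as a quadrature rule applied to a known signal, which is not possible once the signal depends on the state. Yu, Lyu and Erichson \cite{yu} study the convergence of S4 and of the selective layer S6 under mesh refinement. Their equations are nonsingular and linear in the state, so the phenomena studied here do not arise.

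\paragraph{Contraction and dimension estimates.}
The regime of gain below $1$ is a contraction regime, like the echo state property of reservoirs \cite{jaeger}. Our upper bounds apply two classical ideas: the covering argument of Douady and Oesterl\'e \cite{do}, and the principle of Smith \cite{smith} and Li and Muldowney \cite{lm} that contraction of areas excludes oscillation. Upper bounds on dimension are also known for delay equations \cite{anikushin,mp} and for driven recurrent networks \cite{fadera}. We claim no novelty for these general tools. What is particular to LegS is that they give bounds independent of $N$, and that these bounds are sharp.

\paragraph{Recursions with vanishing stepsizes.}
For a constant input, the LegS schemes are recursions with stepsize $1/k$, and we use the limit set theory described by Bena\"im \cite{benaim}. Such recursions are known to avoid unstable equilibria under noise \cite{pemantle} or under random initialization \cite{ppw}. Here there is no noise and the first steps can be singular maps, so we perturb the network instead.

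\section{Problem setting and preliminaries}

We study the closed-loop LegS ODE
\begin{equation}\label{eq:ode}
t\,c'(t)=-Ac(t)+B\varphi\big(c(t),f(t)\big),\qquad t\in(0,T],
\end{equation}
where $B_j=\sqrt{2j-1}$ and $A$ is lower triangular with $A_{jj}=j$ and $A_{ij}=B_iB_j$ for $1\le j<i\le N$. Throughout, $f\colon[0,T]\to\R$ is Riemann integrable. We call $f$ \emph{admissible} if it is also continuous at $0$, and we write $x_0=f(0)$. The Euclidean norm is $|\cdot|$, and $C$ denotes constants that may change from line to line.

\paragraph{The LegS matrices.}
The definitions give
\begin{equation}\label{eq:ids}
Ae_1=B,\qquad A+A^\top=I+BB^\top.
\end{equation}
The components of $y^{A-I}B$ are the first $N$ orthonormal Legendre polynomials in $y\in[0,1]$ \cite[proof of Corollary~1]{park}. They are linearly independent, so $(A,B)$ is controllable, and hence so is $(-A+Bw^\top,B)$ for every $w$. Let $\Pi_N\colon L^2(0,1)\to\R^N$ return the first $N$ Legendre coefficients. For bounded measurable $u$, variation of constants shows that $tc'=-Ac+Bu$ has exactly one bounded solution. This solution and the resolvent are
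\begin{equation}\label{eq:rep}
c(t)=\Pi_N[u(t\,\cdot)],\qquad (sI+A)^{-1}B=\Pi_N[y^s]\quad(\operatorname{Re}s>-1).
\end{equation}

\paragraph{Networks and solutions.}
A \emph{network} is a function $\varphi\colon\R^N\times\R\to\R$ such that $\varphi$ and its gradient $\nabla\varphi$ in the first argument are bounded and uniformly continuous. Feedforward $\tanh$ networks are examples. Networks form a Banach space $\X_N$ with norm $\sup|\varphi|+\sup|\nabla\varphi|$, and we set
\[
\gain(\varphi)=\sup|\nabla\varphi|,\qquad \X_N(\gamma)=\{\varphi\in\X_N:\gain(\varphi)<\gamma\}.
\]
A \emph{solution} is a bounded, locally absolutely continuous function on $(0,T]$ that satisfies \eqref{eq:ode} almost everywhere. By \eqref{eq:rep} it obeys $|c|\le\sup|\varphi|$. It is \emph{regular} if $c(0)=\lim_{t\to0}c(t)$ exists. Regular solutions are the solutions in the sense of \cite{park}. We need the wider class because it contains all limit points of the discretizations (Lemma~\ref{lem:lte}).

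Let $\Psi_{t,s}$ be the flow map of \eqref{eq:ode} from time $s>0$ to time $t$. It is a $C^1$ diffeomorphism, so solutions correspond bijectively to the points of
\[
S(\varphi,f)=\{c(T):c\text{ is a solution}\}.
\]

\paragraph{Equilibria.}
In the time $\tau=\log t$, the Jacobian of \eqref{eq:ode} is $J=-A+Bw^\top$ with $w=\nabla\varphi$. Freezing the input gives the vector field $F(c)=-Ac+B\varphi(c,x_0)$. By \eqref{eq:ids}, its equilibria form the nonempty compact set
\[
E=\{ae_1:a=\varphi(ae_1,x_0)\},
\]
and $J$ is singular exactly when $w_1=1$, in which case $Je_1=0$.

Suppose a matrix $J$ is hyperbolic, meaning that it has no eigenvalue on the imaginary axis. The Lyapunov equations on its unstable and stable subspaces give positive definite forms $q_u$ and $q_s$ on these subspaces such that, for every $K>0$, the form
\begin{equation}\label{eq:form}
\xi^\top Q\xi=Kq_u(\xi_u)-q_s(\xi_s)\qquad\text{satisfies}\qquad QJ+J^\top Q\succ0.
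\end{equation}
Here $\xi_u$ and $\xi_s$ are the unstable and stable components of $\xi$.

\paragraph{Numerical discretization methods.}
Let $h=T/n$, $t_k=kh$ and $f^k=f(t_k)$. In each step the network reads the latest available state:
\begin{equation}\label{eq:scheme}
c^{k+1}=\bar A_kc^k+b_k\,\varphi(c^k,f^k)+b_k'\,\varphi(c^k,f^{k+1}).
\end{equation}
With $R_k(\theta)=(I+\frac{\theta}{k+1}A)^{-1}$, the five schemes of \cite{park} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
& $\bar A_k$ & $b_k$ & $b_k'$\\
\midrule
forward Euler & $I-\frac1kA$ & $\frac1kB$ & $0$\\
backward Euler & $R_k(1)$ & $0$ & $\frac1{k+1}R_k(1)B$\\
bilinear & $R_k(\frac12)(I-\frac1{2k}A)$ & $\frac1{2k}R_k(\frac12)B$ & $\frac1{2k+2}R_k(\frac12)B$\\
approximate bilinear & $R_k(\frac12)(I-\frac1{2k+2}A)$ & $0$ & $\frac1{k+1}R_k(\frac12)B$\\
zero-order hold & $(\frac k{k+1})^A$ & $(I-\bar A_k)e_1$ & $0$\\
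\bottomrule
\end{tabular}
\end{center}
Forward Euler starts at $k=1$. The others start at $k=0$, where $0^A=0$ and the terms containing $1/k$ are dropped. The initial state is any fixed vector. The only properties we use are that $b_k+b_k'\neq0$ and
\begin{equation}\label{eq:cons}
\bar A_k=I-\tfrac1kA+\mathcal O(k^{-2}),\qquad b_k+b_k'=\tfrac1kB+\mathcal O(k^{-2}),\qquad |b_k|+|b_k'|=\mathcal O(k^{-1}).
\end{equation}
We write $z^k=z^k(\varphi)$ for the iterates under the constant input $x_0$. They do not depend on $n$.

\begin{lemma}\label{lem:lte}
The iterates are bounded uniformly in $k$, $n$ and $f$. Let $\omega_k$ be the supremum of $|\varphi(c,f(s))-\varphi(c,f(s'))|$ over $c\in\R^N$ and $s,s'\in[t_k,t_{k+1}]$. Then
\begin{equation}\label{eq:lte}
|c^{k+1}-\Psi_{t_{k+1},t_k}(c^k)|\le C\big(k^{-2}+\omega_k/k\big),\qquad1\le k<n.
\end{equation}
If $c^n\to\xi$ along a subsequence, then $c(t)=\Psi_{T,t}^{-1}(\xi)$ is a solution, and $c^{\lfloor t/h\rfloor}\to c(t)$ along that subsequence for every $t\in(0,T]$. In particular, solutions exist.
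\end{lemma}

\begin{proof}
By \eqref{eq:ids} and \eqref{eq:cons}, $\|\bar A_k\|\le1-\frac1{3k}$ for large $k$. The forcing in \eqref{eq:scheme} is $\mathcal O(1/k)$, so the iterates are bounded. Both vectors on the left of \eqref{eq:lte} equal $c^k+\frac1k(-Ac^k+B\varphi(c^k,f^k))$ up to $\mathcal O(k^{-2}+\omega_k/k)$, which proves \eqref{eq:lte}.

For every $\delta>0$, the fraction of mesh intervals on which $f$ oscillates by more than $\delta$ tends to $0$. Hence $\sum_k\omega_k=o(n)$. Fix $t>0$ and let $j=\lfloor t/h\rfloor$. The maps $\Psi_{T,s}$ and their inverses are uniformly Lipschitz for $s\ge t/2$. Summing \eqref{eq:lte} over $j\le k<n$ therefore gives $c^j-\Psi_{T,t_j}^{-1}(c^n)\to0$. So $c^j\to c(t)$, and $c$ inherits the bound on the iterates.
\end{proof}

\section{The singularity carries up to $\gamma^2$ degrees of freedom}

Without feedback, the singularity leaves no freedom in the solution. The following theorem measures how much freedom feedback can restore.

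\begin{theorem}[Size of the solution set]\label{thm:dim}
Let $D(\gamma)$ be the supremum of $\dim_HS(\varphi,f)$ over all $N\ge1$, all $\varphi\in\X_N(\gamma)$ and all admissible $f$. Then
\[
D(\gamma)=\begin{cases}0&\text{if }0<\gamma\le1,\\1&\text{if }1<\gamma\le\sqrt2,\\\gamma^2&\text{if }\gamma>\sqrt2.\end{cases}
\]
If $\gain(\varphi)<1$, the solution is unique for every $f$. If $\gain(\varphi)<\sqrt2$, $f$ is admissible and $E$ is finite, then every solution is regular and has $c(0)\in E$.
\end{theorem}

The set $E$ is a single point when $\gain(\varphi)<1$, and it is finite whenever $\varphi$ is real analytic in $c$. We prove the inequality $D(\gamma)\ge\gamma^2$ for $\gamma>\sqrt2$ in Section~\ref{sec:lower}, and everything else in Section~\ref{sec:upper}.

\subsection{Upper bounds}\label{sec:upper}

\begin{lemma}\label{lem:vol}
Let $\gamma=\gain(\varphi)$. The trace of $J$ on any $j$-dimensional subspace is at most $(\gamma^2-j)/2$. Consequently, for $s\le t$, the singular values $\sigma_1\ge\dots\ge\sigma_N$ of $D\Psi_{t,s}$ satisfy
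\[
\sigma_1\cdots\sigma_j\le(t/s)^{(\gamma^2-j)/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ids},
\[
J+J^\top=-I+ww^\top-(B-w)(B-w)^\top\preceq-I+ww^\top.
\]
This gives the first claim. The second follows from Liouville's formula for $j$-dimensional volumes.
\end{proof}

When $\gain(\varphi)<\sqrt2$, we put $\eps_0=1-\gain(\varphi)^2/2>0$. Areas then contract like $e^{-\eps_0\tau}$. In particular, at an equilibrium, the real parts of any two eigenvalues of $J$ have sum at most $-\eps_0$. The next lemma is the form of the Smith--Li--Muldowney principle that we need.

\begin{lemma}\label{lem:limit}
Let $\gain(\varphi)<\sqrt2$ and let $f$ be admissible. The limit set of any solution as $t\to0$, and the limit set of $z^k$ as $k\to\infty$, are connected subsets of $E$.
\end{lemma}

\begin{proof}
Let $\Phi_\tau$ be the flow of $F$. We first find a function $V$ with
\begin{equation}\label{eq:V}
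V(\Phi_\tau c)-V(c)=\int_0^\tau|F(\Phi_sc)|^2ds,\qquad|V(c)-V(\tilde c)|\le C|c-\tilde c|\max_{[c,\tilde c]}|F|.
\end{equation}
Suppose $F$ is smooth, and let $\alpha=\sum_iF_i\,dc_i$. Lemma~\ref{lem:vol} gives $|\Phi_\tau^*d\alpha|\le Ce^{-\eps_0\tau}$. The $2$-form $\Omega_L=\int_0^L\Phi_\tau^*d\alpha\,d\tau$ is closed, so Cartan's formula gives $d(\iota_F\Omega_L)=\Phi_L^*d\alpha-d\alpha$. Thus $\alpha_L=\alpha+\iota_F\Omega_L$ satisfies
\[
\alpha_L(F)=|F|^2,\qquad|\alpha_L|\le C|F|,\qquad|d\alpha_L|\le Ce^{-\eps_0L}.
\]
As $L\to\infty$, the forms $\alpha_L$ converge locally uniformly. By Stokes' theorem the limit has integral zero around every triangle, so it equals $dV$ for some $V$ with $V(0)=0$. This proves \eqref{eq:V}, with $C$ depending only on $N$ and $\eps_0$. For general $F$, mollify $\varphi(\cdot,x_0)$, which does not increase the gain, and pass to the limit by the Arzel\`a--Ascoli theorem.

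For $p\in E$, \eqref{eq:V} gives $|V(c)-V(p)|\le C|c-p|^2$. Since $E$ is covered by $\mathcal O(1/\delta)$ segments of length $\delta$, the set $V(E)$ has measure zero.

A continuous curve $X$ is an \emph{asymptotic pseudotrajectory} of a flow $\Phi$ if $\sup_{0\le s\le L}|X(\tau+s)-\Phi_sX(\tau)|\to0$ as $\tau\to\infty$, for every $L$. Suppose the set $E$ of equilibria is compact, and some continuous function decreases strictly along all other orbits and maps $E$ to a set with empty interior. Then the limit set of every bounded asymptotic pseudotrajectory lies in $E$ \cite[Theorem~5.7 and Proposition~6.4]{benaim}.

By Gr\"onwall's inequality, $\tau\mapsto c(Te^{-\tau})$ is an asymptotic pseudotrajectory for $-F$. By \eqref{eq:lte} with $\omega_k=0$, the piecewise affine curve with value $z^k$ at $\tau=\log k$ is one for $F$. Apply the cited result with $V$ and with $-V$, respectively. The limit sets are connected because the curves are bounded and continuous and $z^{k+1}-z^k\to0$.
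\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}, except for $D(\gamma)\ge\gamma^2$]
If $\gain(\varphi)<1$, Lemma~\ref{lem:vol} with $j=1$ shows that the Lipschitz constant of $\Psi_{T,s}$ tends to $0$ with $s$. Solutions are bounded, so there is only one. The claim on regularity follows from Lemma~\ref{lem:limit}. For $N=1$ and $\varphi=\tanh(\gamma'c)$ with $1<\gamma'<\gamma$, every point between the two nonzero equilibria lies on a solution. Hence $D(\gamma)\ge1$ for $\gamma>1$.

\medskip\noindent\emph{The bound $\dim_HS\le\gain(\varphi)^2$.}
We follow \cite{do}. We may assume $\gain(\varphi)^2<N$. Take $d\in(\gain(\varphi)^2,N]$ and write $d=j+\theta$ with $j$ an integer and $0<\theta\le1$. By Lemma~\ref{lem:vol}, the singular values of $D\Psi_{e^Ls,s}$ satisfy
\[
\sigma_1\cdots\sigma_j\sigma_{j+1}^\theta\le e^{L(\gain(\varphi)^2-d)/2}.
\]
For fixed $L$, these derivatives are uniformly continuous and $\sigma_N$ is bounded below, both uniformly in $s$. So there is $r_0>0$ such that the image of any ball of radius $r\le r_0$ lies within distance $\sigma_{j+1}r$ of an ellipsoid with semiaxes $\sigma_ir$. The image is then covered by at most $C_N\sigma_1\cdots\sigma_j/\sigma_{j+1}^j$ balls of radius $\sigma_{j+1}r$, where $C_N$ depends only on $N$. If $L$ is large, the $d$-th powers of these radii sum to at most $r^d/2$.

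Cover $\{|c|\le\sup|\varphi|\}$ by finitely many balls of radius $r_0$ at time $Te^{-mL}$, and apply this step $m$ times. We obtain covers of $S$ with $\sum r^d\le C2^{-m}$. Hence $\dim_HS\le d$.

\medskip\noindent\emph{The bound $\dim_HS\le1$ for $\gain(\varphi)<\sqrt2$.}
We construct countably many open convex sets $U$, such that each component of $E$ lies in one of them. Each $U$ comes with $\eps>0$ and a nonsingular symmetric $Q$, having at most one positive eigenvalue, such that
\begin{equation}\label{eq:cone}
Q(J+\eps I)+(J+\eps I)^\top Q\succ0
\end{equation}
for all Jacobians at points of $U$ and inputs near $x_0$.

Equilibria with nonsingular $J$ are isolated, so there are countably many. At such a point, at most one eigenvalue has real part above $-\eps_0/2$. Choose $\eps\in(0,\eps_0/2)$ so that $J+\eps I$ is hyperbolic, take $Q$ from \eqref{eq:form}, and let $U$ be a small ball.

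All other components of $E$ lie in the compact set $E_0$ of equilibria with $Je_1=0$. There, Lemma~\ref{lem:vol} applied to the plane spanned by $e_1$ and $\xi\perp e_1$ gives $\xi^\top J\xi\le-\eps_0|\xi|^2$. Take $\eps=\eps_0/2$ and $Q=\diag(1,-K,\dots,-K)$. Then
\[
(ae_1+\xi)^\top Q(J+\eps I)(ae_1+\xi)\ge\eps a^2-C|a||\xi|+K\eps|\xi|^2,
\]
which is positive definite for large $K$. So \eqref{eq:cone} holds within some distance $2\delta$ of $E_0$. The $\delta$-neighborhood of $E_0$ in the line $\R e_1$ is a finite union of intervals. We take their $\delta$-neighborhoods in $\R^N$ as the remaining sets $U$.

By Lemma~\ref{lem:limit}, each solution stays in one of the sets $U$ on $(0,T/m]$, for all large $m$. Fix $U$ and a large $m$, and let $\xi$ be the difference of two such solutions. Then $d\xi/d\tau=\bar J\xi$, where $\bar J$ is an average of matrices satisfying \eqref{eq:cone}. Hence $e^{2\eps\tau}\xi^\top Q\xi$ is nondecreasing. It tends to $0$ as $\tau\to-\infty$, so $\xi^\top Q\xi\ge0$. The values of these solutions at time $T/m$ therefore lie on a Lipschitz graph over a line. Thus $S$ is contained in countably many Lipschitz curves.
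\end{proof}

\subsection{The bound $\gamma^2$ is sharp}\label{sec:lower}

We first design the signals that are to be written to the memory, and then find a network that writes them. We work in logarithmic time. The substitution $y=e^\tau$ identifies $L^2(0,1)$ with $\Hs=L^2((-\infty,0],e^\tau d\tau)$, whose norm we denote by $\|\cdot\|$.

\begin{lemma}[Realization]\label{lem:real}
Let $\K$ consist of the restrictions to $(-\infty,0]$ of a translation invariant family of bounded continuous functions on $\R$. Suppose $\K$ is compact in $\Hs$. Suppose each $u\in\K$ has a finite-dimensional space $\Tu\subset\Hs$ of continuous functions such that:
\begin{enumerate}
\item[(a)] the subspace $\{(y,y(0)):y\in\Tu\}$ of $\Hs\times\R$ depends continuously on $u$;
\item[(b)] if $u_i\ne\tilde u_i$ both tend to $u$ in $\K$ and $y_i=(u_i-\tilde u_i)/\|u_i-\tilde u_i\|$, then a subsequence of $(y_i,y_i(0))$ tends to $(y,y(0))$ for some $y\in\Tu$;
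\item[(c)] $|y(0)|\le\gamma_1\|y\|$ for all $y\in\K-\K$ and all $y\in\bigcup_u\Tu$.
\end{enumerate}
Then for every $\gamma>\gamma_1$ there are $N$ and $\varphi\in\X_N(\gamma)$ such that $S(\varphi,f)$ contains a bi-Lipschitz image of $\K$, for every $f$.
\end{lemma}

\begin{proof}
Fix $\gamma_1<\gamma'<\gamma''<\gamma$. By (a), (b) and the compactness of $\K$, the normalized differences and the unit vectors of the spaces $\Tu$ form a relatively compact subset of $\Hs$. Legendre expansions converge uniformly on such a set. So for large $N$, all $y$ as in (c) satisfy
\[
|\Pi_Ny|\ge\tfrac12\|y\|,\qquad|y(0)|\le\gamma'|\Pi_Ny|.
\]
Hence $\Pi_N$ is bi-Lipschitz on $\K$, and $\psi(\Pi_Nu)=u(0)$ defines a $\gamma'$-Lipschitz function on the compact set $Z=\Pi_N\K$.

For $p=\Pi_Nu$, let $w(p)\in\Pi_N\Tu$ be the vector with $w(p)^\top\Pi_Ny=y(0)$ for all $y\in\Tu$. Then $|w|\le\gamma'$, and $w$ is continuous by (a). By (b) and compactness,
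\[
\psi(\tilde p)-\psi(p)-w(p)^\top(\tilde p-p)=o(|\tilde p-p|)\qquad\text{uniformly on }Z.
\]
These are the hypotheses of Whitney's theorem \cite{whitney}, which extends $\psi$ to a $C^1$ function with gradient $w$ on $Z$. The extension is $\gamma''$-Lipschitz on a small bounded neighborhood $O$ of $Z$. Indeed, nearby pairs of points are controlled by the gradient, and the other pairs by continuity.

By McShane's theorem \cite{mcshane} and truncation, $\psi|_O$ has a bounded $\gamma''$-Lipschitz extension $\tilde\psi$ to $\R^N$. Let $\tilde\psi_\delta$ be its mollification at scale $\delta$. Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $Z$, and set
\[
\varphi=\chi\tilde\psi+(1-\chi)\tilde\psi_\delta,
\]
independently of the input. This is a network, its gain is at most $\gamma''+\mathcal O(\delta)<\gamma$, and $\varphi=\psi$ on $Z$. For $u\in\K$, the function $c(t)=\Pi_N[u(\log(t/T)+\cdot)]$ takes values in $Z$ and satisfies $\varphi(c(t))=u(\log(t/T))$. By \eqref{eq:rep} it is a solution. So $Z\subset S(\varphi,f)$.
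\end{proof}

Our signals are a fast sinusoid carrying a weak chaotic modulation. The modulation expands at rate $\mu$ in one direction and contracts at a rate just below $1/2$ in the others. The weight $e^\tau$ makes these contracting directions almost free in (c), although they contribute nearly $2\mu$ to the dimension.

\begin{proof}[Proof that $D(\gamma)\ge\gamma^2$ for $\gamma>\sqrt2$]
Fix $\mu>0$ and $\eps\in(0,1)$. We construct $\K$ as in Lemma~\ref{lem:real} with
\begin{equation}\label{eq:goal}
\gamma_1=(1+\eps)\sqrt{2+2\mu}+3\eps,\qquad\dim_H\K\ge2+2\mu-\eps.
\end{equation}
The claim follows by taking $2+2\mu$ just below $\gamma^2$ and $\eps$ small.

\medskip\noindent\emph{Step 1: waveforms and parameters.}
Let $W_0(\theta)=\sqrt2\cos2\pi\theta$. The function $((2+2\mu-W_0^2)/(1+2\mu))^{1/2}$ is smooth, has period $1/2$, and has norm $1$ in $L^2(0,1)$. Multiply it by a suitable cutoff of period $1/2$ and renormalize. This gives a unit vector $W_1\in C_c^\infty(0,1)$ with
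\begin{equation}\label{eq:peak}
W_0^2+(1+2\mu)W_1^2\le(1+\eps)(2+2\mu).
\end{equation}
It is orthogonal to $W_0$, because $W_0(\theta+\frac12)=-W_0(\theta)$. Let $W_2\in C_c^\infty(0,1)$ be any unit vector orthogonal to both.

For an integer $\ell$, put $M=2^\ell$ and $m=\lfloor\mu M\log9/\log2\rfloor$. For $P>(\log9)/m$, put
\[
\lambda=e^{\mu P},\quad\kappa=3^{1/m},\quad\pi_j=Pe^{-(j+1)P},\quad d_u=\frac{\log2}{M\log\lambda},\quad d_s=\frac{\log2}{M\log\kappa}.
\]
Then $\lambda^M>2$ and $\kappa^2e^{-P}<1$. If $\ell\to\infty$ and $mP\to\log9$, then $P\to0$, $d_u\to1$ and $d_s\to2\mu$. So we can fix $\ell$ such that all $P$ close to $(\log9)/m$ satisfy
\begin{equation}\label{eq:par1}
d_u+d_s\ge1+2\mu-\eps,\qquad\sum_{j\ge1}\pi_j\ge\frac1{1+\eps},\qquad\sum_{j\ge1}\pi_j\lambda^{-2j}\ge\frac1{(1+\eps)(1+2\mu)}.
\end{equation}
At $P=(\log9)/m$ the number $\pi_{lm}9^l$ does not depend on $l$. Hence we can fix $L$ and $P>(\log9)/m$ so that, in addition,
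\begin{equation}\label{eq:par2}
\sum_{l=1}^L\pi_{lm}9^l\ge\eps^{-2}\sup W_2^2.
\end{equation}

\medskip\noindent\emph{Step 2: a slowly expanding map.}
Let $X_0$ be the Cantor set of points that never leave $[0,1]$ under the tent map $x\mapsto\lambda^M\min(x,1-x)$. We spread one application of this map over $M$ steps, as in period doubling. For $0\le i<M$ with binary expansion $i=\sum_{q<\ell}i_q2^q$, set
\[
D_i=\sum_{q<\ell}i_qR^{\ell-q},\qquad X_i=D_i+\lambda^iX_0,
\]
where $R$ is large. Define $g$ on $\bigcup_iX_i$ by
\[
g(D_i+\lambda^ix)=D_{i+1}+\lambda^{i+1}x\quad(i<M-1),\qquad g(D_{M-1}+\lambda^{M-1}x)=\lambda^M\min(x,1-x).
\]
This map is $\lambda$-Lipschitz on each piece $X_i$. If $2^q$ is the largest power of $2$ dividing $i-i'\neq0$, then $|D_i-D_{i'}|=R^{\ell-q}(1+\mathcal O(1/R))$. The shift $i\mapsto i+1\bmod M$ preserves $q$. So $g$ multiplies distances between points of different pieces by $1+\mathcal O(1/R)$. Fix $R$ so large that the pieces are disjoint and $g$ is $\lambda$-Lipschitz on their union.

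Call $X_0,\dots,X_{M-2}$ and the two halves of $X_{M-1}$ the \emph{cells}. On each cell $g$ is affine with slope $g'=\pm\lambda$, and the slope is negative on exactly one. Let $\Sigma$ be the compact space of two-sided orbits $\rho=(\rho_j)_{j\in\mathbb Z}$ of $g$. Set $a_j=1$ if $g'(\rho_j)<0$ and $a_j=0$ otherwise, and record the past digits in
\[
s_j=\sum_{l\ge0}3^{-l}a_{j-lm}=\tfrac13s_{j-m}+a_j.
\]

We use two kinds of pairs of sequences $(r,v)$. A \emph{difference pair} is $(\rho-\tilde\rho,s-\tilde s)$ for $\rho,\tilde\rho\in\Sigma$. A \emph{tangent pair} at $\rho$ is a solution of $r_{j+1}=g'(\rho_j)r_j$ and $v_j=v_{j-m}/3$. Distinct cells are at positive distance, so both kinds satisfy
\begin{equation}\label{eq:pair}
|r_{j+1}|\le\lambda|r_j|,\qquad|v_j-\tfrac13v_{j-m}|\le C_0|r_j|
\end{equation}
with a fixed $C_0$. Put $\Delta=|r_0|+\sum_{i=0}^{m-1}|v_{-i}|$. For a difference pair and $j\ge0$,
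\begin{equation}\label{eq:digit}
a_{-j}\ne\tilde a_{-j}\quad\Longrightarrow\quad\Delta\ge\tfrac12\kappa^{-j}.
\end{equation}
To see this, take the least such $j$ and write $j=i+lm$ with $0\le i<m$. Then $|v_{-i}|\ge\frac123^{-l}$.

Both kinds of pairs also satisfy
\begin{equation}\label{eq:back}
|r_{-j}|+|v_{-j}|\le C\kappa^j\Delta,\qquad j\ge0.
\end{equation}
For tangent pairs this is immediate. The same computation applies to two orbits that visit the same cells at times $-j,\dots,0$. Otherwise, either $\rho_0$ and $\tilde\rho_0$ lie in different pieces or one of the digits at these times differs. Then $\kappa^j\Delta$ is bounded below, while the left side of \eqref{eq:back} is bounded above.

\medskip\noindent\emph{Step 3: the main inequality.}
For $\zeta>0$, define a function on $\R$ by
\[
[r,v]\big((j+\theta)P\big)=r_jW_1(\theta)+\zeta v_jW_2(\theta),\qquad j\in\mathbb Z,\ 0\le\theta<1.
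\]
A \emph{model function} is an element of $\Hs$ of the form
\[
y(\tau)=\xi\,W_0\big((\tau+\alpha)/P\big)+[r,v](\tau+\alpha),
\]
where $\xi\in\R$, $0\le\alpha<P$ and $(r,v)$ satisfies \eqref{eq:pair}. We claim that, for a small fixed $\zeta$, every model function satisfies
\begin{equation}\label{eq:model}
|y(0)|\le(\gamma_1-\eps)\|y\|,\qquad|\xi|+\Delta\le C\|y\|.
\end{equation}

Write $|r|_*^2=\sum_{j\ge1}\pi_jr_{-j}^2$, and regard $\xi$ as a constant sequence. On the period with index $-j$ we have $e^\tau\ge e^{-(j+1)P}$. The waveforms are orthonormal, so
\[
\|y\|^2\ge|\xi|_*^2+|r|_*^2+\zeta^2|v|_*^2.
\]
Since $|r_{-j}|\ge\lambda^{-j}|r_0|$, \eqref{eq:par1} gives $\xi^2\le(1+\eps)|\xi|_*^2$ and $r_0^2\le(1+\eps)(1+2\mu)|r|_*^2$. By the Cauchy--Schwarz inequality and \eqref{eq:peak},
\[
|\xi W_0+r_0W_1|\le(1+\eps)\sqrt{2+2\mu}\,\|y\|.
\]
Next, \eqref{eq:pair} gives $|v_{-lm}-3^lv_0|\le C|r|_*$ for $1\le l\le L$. By \eqref{eq:par2} and the triangle inequality,
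\[
\eps^{-1}\sup|W_2|\,|v_0|\le|v|_*+C_1|r|_*,
\]
where $C_1$ does not depend on $\zeta$. Fix $\zeta\le1/C_1$. Then $|\zeta v_0W_2|\le2\eps\|y\|$. These estimates prove both parts of \eqref{eq:model}.

\medskip\noindent\emph{Step 4: the family.}
For $\eta>0$, $\rho\in\Sigma$ and $\alpha\in\R$, let
\[
u_{\rho,\alpha}(\tau)=\sin\big(2\pi(\tau+\alpha)/P\big)+\eta\,[\rho,s](\tau+\alpha).
\]
This family is translation invariant, and its members have uniformly bounded derivatives of each order. Increasing $\alpha$ by $P$ is the same as shifting $\rho$. So the set $\K$ of restrictions is a continuous image of $\Sigma\times[0,P]$ and is compact. For $u=u_{\rho,\alpha}$, let
\[
\Tu=\{\xi u'+\eta[r,v](\cdot+\alpha):\ \xi\in\R,\ (r,v)\text{ a tangent pair at }\rho\}.
\]
This space lies in $\Hs$, by \eqref{eq:back} and $\kappa^2e^{-P}<1$.

Write two members of the family as $u=u_{\rho,\alpha}$ and $\tilde u=u_{\tilde\rho,\alpha-\nu}$, with $0\le\alpha<P$ and $|\nu|\le P/2$. Let $(r,v)$ be their difference pair. In the supremum norm, with constants independent of $\eta$,
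\[
(u-\tilde u)(\tau)=\sqrt2\sin(\pi\nu/P)\,W_0\big((\tau+\alpha-\nu/2)/P\big)+\eta[r,v](\tau+\alpha)+\mathcal O(\eta|\nu|).
\]
If $|\nu|\le\sqrt\eta$, delete $\nu/2$ from the argument of $W_0$. If $|\nu|>\sqrt\eta$, delete the second term and reduce the phase modulo $P$. In both cases we obtain a model function $y$ with $u-\tilde u=y+\mathcal O(\sqrt\eta\,|\nu|)$. Moreover $|\nu|\le C\|y\|$, by \eqref{eq:model}. So for small $\eta$,
\begin{equation}\label{eq:sec}
|u(0)-\tilde u(0)|\le\gamma_1\|u-\tilde u\|,\qquad|\nu|+\eta\Delta\le C\|u-\tilde u\|.
\end{equation}
In the second case, the last inequality uses $\eta\Delta\le C\eta\le C|\nu|$. Similarly, an element $y$ of $\Tu$ differs from a model function by $\mathcal O(\eta|\xi|)$. For small $\eta$ it therefore satisfies $|y(0)|\le\gamma_1\|y\|$ and $|\xi|+\eta\Delta\le C\|y\|$. Fix such an $\eta$. This proves (c).

By \eqref{eq:sec} and \eqref{eq:back}, an element of $\K$ determines $(\rho,\alpha)$ up to the shift. So $\Tu$ is well defined. The numbers $\xi,r_0,v_0,\dots,v_{1-m}$ are linear coordinates on $\Tu$. The corresponding basis, together with its values at $0$, is continuous in $(\rho,\alpha)$ by dominated convergence. Since $\Sigma\times[0,P]$ is compact, this proves (a).

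For (b), write $u_i$ and $\tilde u_i$ as above and let $\delta_i=\|u_i-\tilde u_i\|$. By \eqref{eq:sec}, the ratios $\nu_i/\delta_i$ and $\Delta_i/\delta_i$ are bounded. Pass to a subsequence along which $(\rho^i,\alpha_i)\to(\rho,\alpha)$, $\nu_i/\delta_i\to\xi$, and $(r_0^i,v_0^i,\dots,v^i_{1-m})/\delta_i$ converges. By \eqref{eq:back} and the continuity of $g$, also $\tilde\rho^i\to\rho$. On any finite window, both orbits eventually visit the same cells as $\rho$. Hence $(r^i,v^i)/\delta_i$ converges termwise to a tangent pair $(r,v)$ at $\rho$. Now
\[
\frac{u_i-\tilde u_i}{\delta_i}=\frac{u_{\tilde\rho^i,\alpha_i}-u_{\tilde\rho^i,\alpha_i-\nu_i}}{\delta_i}+\frac{\eta\,[r^i,v^i](\cdot+\alpha_i)}{\delta_i}\ \longrightarrow\ \xi u'+\eta[r,v](\cdot+\alpha)
\]
pointwise. By \eqref{eq:back}, these functions are dominated on $(-\infty,0]$ by $C\kappa^{|\tau|/P}\in\Hs$. This proves (b).

\medskip\noindent\emph{Step 5: the dimension.}
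Orbits with $\rho_0\in X_0$ correspond bijectively to arbitrary choices of the digits $a_j$ with $j\equiv-1\pmod M$. Choose these digits by independent fair coin tosses, and choose $\alpha$ uniformly in $[0,P/2]$. This defines a probability measure on $\K$.

Consider a set of such signals with small diameter $\delta$. By \eqref{eq:sec}, both $\alpha$ and $\rho_0$ are confined to intervals of length $C\delta$. The point $\rho_0$ is determined by the future digits and follows the natural measure on $X_0$, which gives such an interval mass $\mathcal O(\delta^{d_u})$. By \eqref{eq:digit}, all past digits $a_{-j}$ with $\kappa^{-j}>C\delta$ are fixed, which has probability $\mathcal O(\delta^{d_s})$. By independence, the set has measure $\mathcal O(\delta^{1+d_u+d_s})$. The mass distribution principle gives $\dim_H\K\ge1+d_u+d_s$, and \eqref{eq:goal} follows from \eqref{eq:par1}.
\end{proof}

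\section{Convergence of closed-loop discretization schemes}

By Lemma~\ref{lem:lte}, every limit point of $c^n$ belongs to $S(\varphi,f)$. When this set has more than one point, the question is whether the scheme selects one of them. Recall that a set is residual if it contains a countable intersection of open dense sets.

\begin{theorem}[Convergence and divergence]\label{thm:conv}
Fix one of the five schemes, a value $x_0\in\R$, and an initial state for each $N$.
\begin{enumerate}
\item[(i)] If $\gain(\varphi)<1$, then for every Riemann integrable $f$ we have $c^n\to c(T)$, where $c$ is the unique solution.
\item[(ii)] For every $N$ there is an open dense set $\mathcal G\subset\X_N(\sqrt2)$ with the following property. Each $\varphi\in\mathcal G$ has an equilibrium $p$ such that, for every admissible $f$ with $f(0)=x_0$, exactly one solution has $c(0)=p$, and $c^n\to c(T)$ for this solution.
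\item[(iii)] For every $\gamma>\sqrt2$ and all large $N$, there are a nonempty open set $\mathcal V\subset\X_N(\gamma)$ and a residual subset of $\mathcal V$ on which $c^n$ diverges for every Riemann integrable $f$ that equals $x_0$ near $t=0$.
\end{enumerate}
\end{theorem}

The inputs in (iii) are uniformly dense among those in (ii). Section~\ref{sec:ex} shows that exceptional networks do occur in (ii), at every gain above $1$.

\subsection{Unstable equilibria are avoided}

\begin{lemma}\label{lem:avoid}
Let $p$ be an equilibrium of $\varphi_0\in\X_N$ whose Jacobian is hyperbolic and has an eigenvalue with positive real part. Then there are a closed ball $U$ centered at $p$ and an open neighborhood $\mathcal V$ of $\varphi_0$ such that
\[
Y=\{\varphi\in\mathcal V:z^k(\varphi)\text{ converges to an interior point of }U\}
\]
is meagre.
\end{lemma}

\begin{proof}
By controllability, $B$ is not in the stable subspace. So for large $K$, the form $q(\xi)=\xi^\top Q\xi$ in \eqref{eq:form} has $q(B)>0$. Let $G_k(z)=\bar A_kz+(b_k+b_k')\varphi(z,x_0)$ be the step map. By \eqref{eq:form} and \eqref{eq:cons}, we can choose $U$, $\mathcal V$, $k_1$ and $\varkappa>0$ so that
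\begin{equation}\label{eq:grow}
q(b_k+b_k')>0,\qquad q\big(G_k(\tilde z)-G_k(z)\big)\ge q(\tilde z-z)+\frac\varkappa k|\tilde z-z|^2
\end{equation}
for all $\varphi\in\mathcal V$, $z,\tilde z\in U$ and $k\ge k_1$.

The set $\mathcal D$ of networks whose iterates $z^k$ are pairwise distinct is residual. Indeed, distinctness up to index $k$ is an open condition, and it is dense by induction. A small bump added to $\varphi$ at $z^k$, vanishing at the earlier iterates, leaves the iterates up to $z^k$ unchanged and moves $z^{k+1}$ along $b_k+b_k'\ne0$.

For $j\ge k_1$, let $Z_j$ be the set of $\varphi\in\mathcal V$ with $z^k(\varphi)\in U$ for all $k\ge j$. These sets cover $Y$. They are closed in $\mathcal V$, so their boundaries are nowhere dense. It therefore suffices to show that no $\varphi\in Y\cap\mathcal D$ is an interior point of some $Z_j$.

Suppose $\varphi$ is such a point. Its iterates are distinct and converge, so some $z^k$ with $k\ge j$ is at positive distance from the set of all other iterates. Let $\chi$ be a smooth bump that equals $1$ at $z^k$ and vanishes at all other iterates. For small $\delta>0$ we have $\tilde\varphi=\varphi+\delta\chi\in Z_j$. Put $\xi^i=z^i(\tilde\varphi)-z^i(\varphi)$. Then $\xi^{k+1}=\delta(b_k+b_k')$, so $q(\xi^{k+1})>0$. From index $k+1$ on, both sequences obey the recursion of $\tilde\varphi$ and stay in $U$. Thus \eqref{eq:grow} gives
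\[
q(\xi^{i+1})\ge\Big(1+\frac{\varkappa}{i\,\|Q\|}\Big)q(\xi^i),\qquad i>k.
\]
Hence $q(\xi^i)\to\infty$, which is impossible because $U$ is bounded.
\end{proof}

\subsection{Convergence and divergence for Riemann integrable $f$}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(i) The sequence $c^n$ is bounded. By Lemma~\ref{lem:lte} and Theorem~\ref{thm:dim}, its only limit point is $c(T)$.

\medskip\noindent
(ii) Call an equilibrium a \emph{sink} if all eigenvalues of its Jacobian have negative real part. Let $\mathcal G$ be the set of $\varphi\in\X_N(\sqrt2)$ for which $z^k$ converges to a sink.

We first prove density. By Sard's theorem, adding an arbitrarily small constant to a network makes all roots of $a-\varphi(ae_1,x_0)$ simple. Then $E$ is finite and its Jacobians are nonsingular. They are hyperbolic, since the real parts of two eigenvalues have negative sum. Every nearby network has one equilibrium of the same type near each point of $E$, and no others. By Lemma~\ref{lem:limit}, its iterates $z^k$ converge to one of these. By Lemma~\ref{lem:avoid}, the limit is a sink outside a meagre set of networks. Baire's theorem shows that $\mathcal G$ is dense.

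Now let $\varphi\in\mathcal G$ and $p=\lim z^k$. Choose an inner product $\langle\cdot,\cdot\rangle_p$ and $\varkappa,r_0>0$ such that
\begin{equation}\label{eq:diss}
\langle J\xi,\xi\rangle_p\le-2\varkappa|\xi|_p^2
\end{equation}
on the ball $|c-p|_p\le r_0$, for all networks near $\varphi$ and all inputs near $x_0$. Consider a step \eqref{eq:scheme} that starts in this ball and in which both written values are within $\delta$ of $\varphi(c^k,x_0)$. For large $k$, \eqref{eq:cons} and \eqref{eq:diss} give
\[
|c^{k+1}-p|_p\le\Big(1-\frac\varkappa k\Big)|c^k-p|_p+C\Big(\frac\delta k+\frac1{k^2}\Big).
\]
So for each $r\le r_0$ there are $\delta>0$ and $K$ such that all such steps with $k\ge K$ preserve the ball $U_r=\{|c-p|_p\le r\}$, and $z^K$ lies in its interior.

If $\tilde\varphi$ is close to $\varphi$, it follows that $z^k(\tilde\varphi)\in U_{r_0}$ for all large $k$. By Lemma~\ref{lem:limit}, the limit points of this sequence are equilibria. By \eqref{eq:diss}, the ball contains at most one equilibrium of $\tilde\varphi$, and it is a sink. So $\mathcal G$ is open.

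Let $f$ be admissible with $f(0)=x_0$, and fix $r\le r_0$. As $n\to\infty$ we have $c^K\to z^K$. Hence there is $t_r>0$ such that $c^k\in U_r$ for $K\le k\le t_r/h$ and all large $n$. Since $r$ is arbitrary, every limiting solution in Lemma~\ref{lem:lte} has $c(0)=p$. By \eqref{eq:diss}, the difference $\xi$ of any two solutions with $c(0)=p$ satisfies $|\xi(t)|_p\le(s/t)^{2\varkappa}|\xi(s)|_p$ for small $s<t$. Letting $s\to0$ gives $\xi=0$. So there is exactly one such solution, and $c^n\to c(T)$.

\medskip\noindent
(iii) Fix $\eps>0$ with $2+4\eps<\gamma^2$, and let $s=\eps+i\omega$. We have
\[
\int_0^1|y^s|^2dy=\frac1{1+2\eps},\qquad\int_0^1y^{2s}dy=\frac1{2s+1},\qquad\int_0^1y^sdy=\frac1{s+1}.
\]
As $\omega\to\infty$, the Gram matrix of $\operatorname{Re}y^s$, $\operatorname{Im}y^s$ and $1$ therefore tends to $\diag(\frac1{2+4\eps},\frac1{2+4\eps},1)$. Let $v=\Pi_N[y^s]$, and note that $e_1=\Pi_N[1]$. Take $\omega$ large, and then $N$ large. The real vector $w$ of least norm with
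\[
w^\top\operatorname{Re}v=1,\qquad w^\top\operatorname{Im}v=0,\qquad w_1=0
\]
then has $|w|^2$ close to $2+4\eps$, so $|w|<\gamma$. By \eqref{eq:rep},
\[
(-A+Bw^\top)v=-Av+B=sv.
\]
By controllability, the coefficients of the characteristic polynomial of $-A+Bw^\top$ are an invertible affine function of $w$. So we can perturb $w$ to make this matrix hyperbolic, while keeping an unstable eigenvalue, $|w|<\gamma$ and $|w_1|<1$.

Let $\varphi_0(c,x)=\tanh(w^\top c+x-x_0)$. For $\varphi$ near $\varphi_0$, the map $a\mapsto\varphi(ae_1,x_0)$ is a contraction. So there is exactly one equilibrium, and it is near $0$. By Lemma~\ref{lem:avoid}, for a residual set of $\varphi$ in a neighborhood $\mathcal V$ of $\varphi_0$, the sequence $z^k$ does not converge to it. Nor can $z^k$ converge to a point $p$ with $F(p)\ne0$, since then $z^{k+1}-z^k=(F(p)+o(1))/k$. Hence $z^k$ diverges.

Finally, let $f=x_0$ on $[0,t_*]$ with $0<t_*\le T$, and put $j_n=\lfloor nt_*/T\rfloor$. Then $c^{j_n}=z^{j_n}$. If $c^n$ converged, so would $z^{j_n}$, by Lemma~\ref{lem:lte}. But $j_n$ runs through all large integers.
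\end{proof}

\section{Convergence rate analysis}

Feedback slows the decay of errors made near $t=0$, and this determines the rate. For $0\le\beta<1$, define $\Gamma_N(\beta)>0$ by
\[
\Gamma_N(\beta)^2=\sum_{j=0}^{N-1}(2j+1)\,\frac{\prod_{l=0}^{j-1}(l+\beta)^2}{\prod_{l=0}^{j}(l+1-\beta)^2}.
\]
This function increases from $1$ to $\infty$. For $0<\gamma<1$, let $\beta_N(\gamma)\in(0,1)$ be the root of $\gamma\,\Gamma_N(\beta)=1$.

\begin{theorem}[Optimal convergence rate]\label{thm:rate}
Let $0<\gamma<1$ and $\beta=\beta_N(\gamma)$. Suppose $\gain(\varphi)\le\gamma$ and $\varphi$ is Lipschitz in its input. Then each of the five schemes satisfies
\[
|c^n-c(T)|\le C\,(1+\Var f)\,n^{-\beta}
\]
for all $f$ of bounded variation, with $C$ independent of $n$ and $f$.

Conversely, there are such a network and a constant $C'>0$ with the following property. For every $n$, every estimate of $c(T)$ from the samples $f^0,\dots,f^n$ has error at least $C'n^{-\beta}$ on some admissible $f$ with $\sup|f|+\Var f\le1$.
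\end{theorem}

\begin{proof}
Let $P_j$ be the Legendre polynomial of degree $j$. Rodrigues' formula gives
\[
\int_0^1y^sP_j(2y-1)\,dy=\frac{s(s-1)\cdots(s-j+1)}{(s+1)\cdots(s+j+1)}.
\]
By \eqref{eq:rep}, it follows that $|(A-\beta I)^{-1}B|=\Gamma_N(\beta)$. For $s=-\beta+i\omega$, set
\[
r_l=\frac{|s-l|^2}{|s+l+1|^2}=1-\frac{(2l+1)(1-2\beta)}{(l+1-\beta)^2+\omega^2}.
\]
If $\beta\ne\frac12$, the sum of the squared coefficients telescopes:
\[
|(sI+A)^{-1}B|^2=\sum_{j=0}^{N-1}\frac{1-r_j}{1-2\beta}\prod_{l<j}r_l=\frac{1-r_0\cdots r_{N-1}}{1-2\beta}.
\]
Each $r_l$ increases with $|\omega|$ if $\beta<\frac12$ and decreases if $\beta>\frac12$. In both cases the maximum is at $\omega=0$, and the case $\beta=\frac12$ follows by continuity. Thus
\[
\gamma\,|(i\omega I+A-\beta I)^{-1}B|\le1\qquad\text{for all }\omega\in\R.
\]
The matrix $\beta I-A$ is stable and forms a controllable pair with $B$. For such a pair, the Kalman--Yakubovich--Popov lemma \cite{rantzer} states that this frequency bound is equivalent to the existence of a symmetric $H$ with
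\[
2\xi^\top H\big((\beta I-A)\xi+Bu\big)\le u^2-\gamma^2|\xi|^2\qquad\text{for all }\xi\in\R^N,\ u\in\R.
\]
Taking $u=0$ shows that $H\succ0$. If $\xi$ is the difference of two trajectories of \eqref{eq:ode}, their written values differ by at most $\gamma|\xi|$. So $t^{2\beta}\xi^\top H\xi$ is nonincreasing, and $\Psi_{t,s}$ has Lipschitz constant at most $C(s/t)^\beta$. Summing \eqref{eq:lte},
\[
|c^n-c(T)|\le Cn^{-\beta}|c^1-c(h)|+C\sum_{k=1}^{n-1}\Big(\frac{k+1}n\Big)^\beta\Big(\frac1{k^2}+\frac{\omega_k}k\Big)\le Cn^{-\beta}\Big(1+\sum_k\omega_k\Big).
\]
Since $\sum_k\omega_k\le C\Var f$, the upper bound follows.

For the lower bound, let $v=(A-\beta I)^{-1}B$ and $w=\gamma^2v$. Then $|w|=\gamma$ and $w^\top v=1$, so $J=-A+Bw^\top$ satisfies $Jv=-\beta v$. Let $\xi$ be a left eigenvector for this eigenvalue. By controllability, $\xi^\top B\ne0$.

Take $\varphi(c,x)=\chi(w^\top c+x)$, where $\chi$ is smooth, $\chi'$ has compact support and values in $[0,1]$, and $\chi(y)=y$ on $[-1,1]$. If $\sup|f|\le1-\gamma$, then \eqref{eq:rep} gives $\sup|c|\le\gamma\sup|c|+1-\gamma$. So $|c|\le1$ and $|w^\top c+f|\le1$. The solution thus satisfies $tc'=Jc+Bf$, which gives
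\[
\xi^\top c(T)=(\xi^\top B)\,T^{-\beta}\int_0^Ts^{\beta-1}f(s)\,ds.
\]
The inputs $0$ and $\frac{1-\gamma}3\mathbf 1_{(h/2,h)}$ have the same samples. Their values of $\xi^\top c(T)$ differ by a fixed nonzero multiple of $n^{-\beta}$. So any estimate has error at least $C'n^{-\beta}$ on one of them.
\end{proof}

\begin{remark}
We have $\beta_1(\gamma)=1-\gamma$. For $\beta<\frac12$, the numbers $\Gamma_N(\beta)=|\Pi_N[y^{-\beta}]|$ increase to $(1-2\beta)^{-1/2}$. Hence $\beta_N(\gamma)$ decreases to $(1-\gamma^2)/2$ as $N\to\infty$. For any fixed positive gain, however small, the worst-case order of a large memory is therefore below $\frac12$.
\end{remark}

\begin{remark}[Hidden states]
The cell in \cite{gu2020} also has a hidden state. Theorem~\ref{thm:conv}(i) and the upper bound in Theorem~\ref{thm:rate} extend to contractive hidden states. Let $y^{k+1}=G(y^k,c^k,f^{k+1})$, where $G$ is bounded, Lipschitz, and a contraction in $y$ with factor $q<1$. Suppose the value written in step $k$ is $v^\top y^{k+1}$. Let $y_*(c,x)$ be the fixed point of $G(\cdot,c,x)$, and suppose $\varphi=v^\top y_*$ is a network of gain less than $1$. The errors $d_k=|y^{k+1}-y_*(c^k,f^{k+1})|$ satisfy
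\[
d_k\le q\,d_{k-1}+C/k+C|f^{k+1}-f^k|.
\]
So $d_k\le C/k+d_k'$ with $d_k'\ge0$ and $\sum_kd_k'\le C\sum_k|f^{k+1}-f^k|$. The last sum is $o(n)$ for Riemann integrable $f$, and it is at most $\Var f$. Thus \eqref{eq:lte} holds with $\omega_k+d_k'$ in place of $\omega_k$, and both proofs apply unchanged.
\end{remark}

\section{Examples}\label{sec:ex}

We give two small networks whose failure to converge can be checked by hand.

\paragraph{One neuron and two memory coefficients.}
Let $N=2$ and $\varphi(c,x)=\tanh(2c_2+x)$. Run the approximate bilinear scheme from the state $0$ on the constant input $1/3$. The only equilibrium is $p=\tanh(1/3)e_1\neq0$, and every step map fixes it. Its Jacobian has determinant $2$ and trace $2\sqrt3(1-\tanh^2(1/3))-3>0$, so both eigenvalues are unstable. By \eqref{eq:grow}, where $q$ is now positive definite, the iterates can converge to $p$ only by hitting it exactly.

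By the mean value theorem, with $j=k+1$ and some $\theta\in(0,1]$,
\[
z^{k+1}-p=R_k(\tfrac12)\begin{pmatrix}1-\frac1{2j}&\frac{2\theta}j\\[3pt]-\frac{\sqrt3}{2j}&1-\frac1j+\frac{2\sqrt3\,\theta}j\end{pmatrix}(z^k-p).
\]
Both matrices are invertible, so the iterates never hit $p$. The state of this network therefore has no limit as the sampling rate grows, although its input is constant.

\paragraph{An exceptional network at any gain above $1$.}
Let $N=1$ and $\varphi(c,x)=\tanh(\gamma c+x)$ with $\gamma>1$. Run forward Euler from the state $0$. Define an admissible input by $f(2^{-i}T)=1/i$ for $i\ge1$ and $f=0$ elsewhere. For odd $n$ all samples vanish, so $c^n=0$.

For $n=2^i$ we have $c^2=\tanh(1/i)$. Choose $\varkappa,c_*>0$ with $\tanh(\gamma c)\ge(1+\varkappa)c$ on $[0,c_*]$. By monotonicity, $c^{k+1}\ge\min\{(1+\varkappa/k)c^k,c_*\}$. Since $2^{i\varkappa}\tanh(1/i)\to\infty$, we get $c^n\ge c_*$ for large $i$. So $c^n$ diverges, and the threshold in Theorem~\ref{thm:conv}(i) is sharp.

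\section{Conclusion}

We determined how feedback changes the theory of the HiPPO-LegS ODE. Theorem~\ref{thm:dim} gives the exact worst-case dimension of the solution set at every gain. Theorem~\ref{thm:conv} shows that the discretizations converge for all networks below gain $1$ and for generic networks below gain $\sqrt2$, and neither constant can be raised uniformly in $N$. Theorem~\ref{thm:rate} gives the optimal rate below gain $1$. Robustness to the sampling rate is thus not guaranteed by the LegS memory alone, but it can be secured by a bound on the gain that does not depend on the memory size. Our results concern one scalar memory channel and $C^1$ networks. Cells whose hidden state is not contractive remain open.

\end{document}
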